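# The α-Inequalities for the Weighted Clique Problem Imply the Semidefinite Constraint up to Constant Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the strength of the α-inequalities for the $b$-clique polytope when all of them are imposed. These are the Boros–Hammer inequalities with multipliers $0,\pm1$. We prove that every point satisfying them can be turned into a point satisfying the semidefinite constraint by changing the values $x_v$, the values $x_u+x_v-2y_{uv}$, and their complements by at most an absolute constant factor. If multipliers up to $M$ are admitted, the factor is $1+O(\log(2M)/M)$, whatever the number of nodes. A multistar example shows that $1+\Omega(1/M)$ is necessary. It follows that the α-inequalities give an integrality ratio bounded away from 2 for max-cut with nonnegative weights. It also follows that their column generation bound for graph partitioning with nonnegative weights can be rounded with a loss of $O_\varepsilon(\sqrt{\log n\,\log(2n/b)})$, if clusters of size $(1+\varepsilon)b$ are allowed.

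Keywords: Weighted clique problem; Boolean quadric polytope; Semidefinite relaxation; Negative type; Graph partitioning.

## 1 Introduction

In the weighted clique problem (WCP) the nodes and edges of a complete graph carry weights, and one seeks a heaviest clique on at most $b$ nodes. Cutting-plane algorithms for this problem rely heavily on one class of inequalities, the α-inequalities. In this paper we show that this class enforces the semidefinite constraint up to a constant distortion, independently of the size of the graph.

The class goes back to the clique, cut and generalized cut inequalities of Padberg [21], and to inequalities of Barahona and Mahjoub [6] for the cut polytope. Macambira and de Souza [19] state it in the form used here. Sørensen [22] reports that the α-inequalities and the basic formulation suffice to solve their sixty test problems without branching. He also finds that gaps remain on column generation problems for graph partitioning, and suggests that either further inequalities or better separation procedures are needed. Both observations raise the question of what the class guarantees when it is used in full.

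The α-inequalities belong to the family of Boros and Hammer [7], which has one integer multiplier for each node. It is well known that the whole family implies the semidefinite constraint; see Deza and Laurent [11], and Dey et al. [10] for recent work on rounded eigenvector inequalities. That implication uses unbounded multipliers. Avis and Umemoto [5] study the integrality ratios of $k$-gonal inequalities, for fixed $k$, on random max-cut instances. Charikar et al. [9] show that inequalities on $n^{o(1)}$ nodes leave the worst-case ratio at $2-o(1)$. The closest positive results are those of O'Donnell and Schramm [20] and Hopkins et al. [13]. The latter obtain a ratio below 2 from the Sherali–Adams relaxation of degree $n^\varepsilon$. That relaxation limits the support of the inequalities but not their coefficients. We limit the coefficients but not the support, and we approximate every feasible point in all of its distances simultaneously. We know of no earlier bound of this kind that is independent of $n$.

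Section 2 states the main theorem and shows that its dependence on the size of the multipliers is best possible up to a logarithmic factor. Section 3 gives the proof. Section 4 derives consequences for the WCP, max-cut and graph partitioning. Our results concern the strength of relaxations. They provide no separation algorithm, and the absolute constants in them are large.

We write $K_n=(V_n,E_n)$ for the complete graph, $E_n(S)$ for the edges inside $S$, $\delta(S,T)$ for the edges between $S$ and $T$, and $\delta(v)$ for the edges at $v$. Sums of coordinates are written $x(S)$ and $y(F)$. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless they carry a subscript. A *semimetric* is a metric in which distinct points may have distance zero. A *squared Euclidean distance* is a function $D(p,q)=\|f(p)-f(q)\|^2$, where $f$ takes values in a Euclidean space. Such a function need not satisfy the triangle inequality.

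## 2 Relaxations of the b-clique polytope

The $b$-clique polytope $P_n(b)$ is the convex hull of the node and edge incidence vectors $(x,y)$ of cliques with at most $b$ nodes. The WCP maximizes $\sum_v\omega_vx_v+\sum_ec_ey_e$ over it. The linear constraints of the usual formulation are

$$
\begin{array}{ll}
0\le y_{uv}\le \min\{x_u,x_v\},\quad x_u+x_v-y_{uv}\le 1 &\text{for all } uv\in E_n,\\
y(\delta(v))\le (b-1)x_v&\text{for all } v\in V_n .
\end{array}\tag{1}
$$

For disjoint, possibly empty, node sets $S,T$ and an integer α, the *α-inequality* is

$$
y(\delta(S,T))-y(E_n(S))-y(E_n(T))-\alpha x(S)+(\alpha-1)x(T)\le \alpha(\alpha-1)/2. \tag{2}
$$

A point $(x,y)$ defines a linear functional $L$ on polynomials of degree at most two in indeterminates $X_v$, by

$$
L(1)=1,\qquad L(X_v)=L(X_v^2)=x_v,\qquad L(X_uX_v)=y_{uv}.
$$

The *Boros–Hammer inequalities* are

$$
L(\lambda(\lambda+1))\ge0,\qquad \lambda=a_0+\sum_{v\in V_n} a_vX_v,\quad a_0,a_v\in\mathbb Z. \tag{3}
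$$

We say that (3) has *order $M$* if $|a_v|\le M$ for all nodes $v$. The constant $a_0$ is unrestricted. Taking $a_v=1$ on $T$, $a_v=-1$ on $S$ and $a_0=-\alpha$ shows that the inequalities of order 1 are exactly the α-inequalities. We denote by $R^M_n(b)$ the set defined by (1) and all inequalities of order $M$.

The *semidefinite constraint* requires $L(\lambda^2)\ge0$ for every real affine polynomial $\lambda$. Adding (3) for $\lambda$ and $-\lambda$ shows that the inequalities of order $M$ imply

$$
L(\lambda^2)\ge 0\qquad\text{for all integer $\lambda$ with all } |a_v|\le M. \tag{4}
$$

The *literals* are the $2n+2$ polynomials $0$, $1$, $X_v$ and $1-X_v$. The complement of a literal $p$ is $\bar p=1-p$. We define the *distances* of the point $(x,y)$ by

$$
d(p,q)=L((p-q)^2).
$$

Apart from 0 and 1, these are the numbers $x_v$ and $d_{uv}:=x_u+x_v-2y_{uv}$, together with $1-x_v$ and $1-d_{uv}$. Our main result is the following.

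**Theorem 1** *There is an absolute constant $C$ such that the following holds for all $n$ and all integers $M\ge1$, with $\Gamma_M=1+C\log(2M)/M$. If $(x,y)$ satisfies all inequalities of order $M$, then there is a point $(x',y')$ that satisfies the semidefinite constraint and whose distances $d'$ obey*

$$
\Gamma_M^{-1}\,d(p,q)\le d'(p,q)\le \Gamma_M\,d(p,q)\qquad\text{for all literals } p,q. \tag{5}
$$

The point $(x',y')$ is not required to satisfy (1). We return to this in section 4.1. The next example shows that the corresponding statement about eigenvalues is false.

**Example** Fix a node $s$. Put $x_v=1/2$ for all $v$, $y_e=1/4+1/(8M)$ on $\delta(s)$, and $y_e=1/4$ elsewhere. With $c=2a_0+1+\sum_va_v$ we have

$$
4L(\lambda(\lambda+1))+1=c^2+\sum_va_v^2+\frac{a_s}{M}\sum_{v\ne s}a_v .
$$

If $0<|a_s|\le M$, the right-hand side is at least $a_s^2\ge1$. If $a_s=0$, it is a sum of squares of integers that are not all zero. So all inequalities of order $M$ hold. However, the matrix with entries $L((2X_u-1)(2X_v-1))$ has unit diagonal and the eigenvalue $1-\sqrt{n-1}/(2M)$. □

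We now use a multistar with a nucleus of two nodes to bound $\Gamma_M$ from below.

**Theorem 2** *Let $n\ge b\ge 12M+2$. There is a point in $R_n^M(b)$ with the following property. If a point satisfying the semidefinite constraint obeys (5) with $\Gamma$ in place of $\Gamma_M$, then $\Gamma^2\ge1+1/(16M)$.*

**Proof.** Take nucleus nodes $s,t$ and $12M$ satellites. All variables involving other nodes are set to zero, so we may ignore those nodes. Put

$$
\rho_{st}=1+\frac1{2M},\qquad \rho_{sr}=\rho_{tr}=1,\qquad\rho_{rr'}=\frac32
$$

for distinct satellites $r,r'$. Let $x_v=1/2$ and $y_{uv}=(1-\tau\rho_{uv})/2$, where $\tau>0$ is small. Then (1) holds and $d_{uv}=\tau\rho_{uv}$.

Write $\sigma=\sum_va_v$ and $F=\sum_{uv}a_ua_v\rho_{uv}$, the latter sum being over edges. Then

$$
L(\lambda(\lambda+1))=\tfrac12a_0(a_0+1)+\tfrac12(a_0+\sigma)(a_0+\sigma+1)-\tau F .
$$

The first two terms are nonnegative integers, and both vanish only if $|\sigma|\le1$. There are finitely many choices of the $a_v$, and $F$ is unchanged when they are all negated. So for small $\tau$ it suffices to show that $F\le0$ when $\sigma\in\{0,1\}$.

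Let $c=a_s+a_t$, and let $w=\sigma-c$ be the sum of the satellite multipliers. Their squares sum to at least $|w|$, so

$$
F\le\rho_{st}\,a_sa_t+cw+\tfrac34(w^2-|w|).
$$

If $w=0$, then $a_sa_t\le0$ and $F\le0$. Otherwise we use $|c|\le2M$ to bound the first term by $(c^2+|c|)/4$, which gives

$$
4F\le\sigma(\sigma+2w)+|\sigma-w|-3|w|.
$$

This equals $-2|w|$ if $\sigma=0$. If $\sigma=1$, it equals $0$ for $w\ge1$ and $2-4|w|$ for $w\le-1$. Hence the point lies in $R_n^M(b)$.

Finally, apply the semidefinite constraint for the second point to the linear form with coefficients $1/2$ on the nucleus and $-1/(12M)$ on the satellites. Together with (5), it gives

$$
\Gamma^2\ge\frac14\Big(1+\frac1{2M}\Big)+\frac34\Big(1-\frac1{12M}\Big)=1+\frac1{16M}.\qquad\square
$$

## 3 Embeddings of semimetrics

In this section $d$ is a semimetric on a finite set $U$, and $\mathbb R_0^U$ is the space of vectors with coordinate sum zero. We write $\mathbf 1_p$ for a unit vector. On $\mathbb R_0^U$ define

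$$
Q(z,z')=-\frac12\sum_{p,q\in U}z_pz'_q\,d(p,q),\qquad Q(z)=Q(z,z).
$$

Thus $Q(\mathbf 1_p-\mathbf 1_q)=d(p,q)$. By Schoenberg's theorem (see [11]), $d$ is a squared Euclidean distance if and only if $Q\ge0$ on $\mathbb R_0^U$. We say that $d$ has *order $M$* if $Q(z)\ge0$ for all integer $z\in\mathbb R_0^U$ with $\|z\|_\infty\le M$.

Give each pair $e=pq$ an orientation and write $d_e=d(p,q)$. For a real vector $f$ indexed by the pairs, let $\partial f=\sum_{e=pq}f_e(\mathbf 1_p-\mathbf 1_q)$. The transportation seminorm is

$$
\|z\|_d=\min\Big\{\sum_e|f_e|d_e \;\Big|\; \partial f=z\Big\}.
$$

The triangle inequality gives $|Q(z,\mathbf 1_p-\mathbf 1_q)|\le\frac12\|z\|_1d(p,q)$, and hence

$$
|Q(z,z')|\le\tfrac12\|z\|_1\|z'\|_d. \tag{6}
$$

The proof starts by rounding a single real vector to an integer one. The resulting error is proportional to the largest entry of the vector, so it cannot simply be summed over an arbitrary semidefinite certificate. We therefore express the certificate in terms of averages over disjoint sets of increasing size, and split it according to the magnitudes of its eigenvalues. The errors then form a convergent series.

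### 3.1 Rounding

The first lemma adapts the pipage rounding of Ageev and Sviridenko [1].

**Lemma 1** *If $d$ has order $M$, then $Q(z)\ge-\|z\|_\infty\|z\|_d/M$ for all $z\in\mathbb R_0^U$.*

**Proof.** By homogeneity assume that $\|z\|_\infty=M$. Let $\{\cdot\}$ denote the fractional part, and put

$$
\Phi(f)=Q(\partial f)+\sum_ed_e\{f_e\}(1-\{f_e\}).
$$

We start with an $f$ attaining $\|z\|_d$. Since $\{t\}(1-\{t\})\le|t|$, we have $\Phi(f)\le Q(z)+\|z\|_d$.

Suppose that $f$ is not integer. The pairs with fractional values either contain a cycle, or form a forest and contain a path between two leaves. Let $\xi$ be a unit flow along this cycle or path. Consider $f+t\xi$ on the largest interval in which each coordinate stays between the floor and the ceiling of its present value.

In the cycle case $\partial f$ does not change. In the path case it changes only at the two leaves. There it stays between the floor and the ceiling of its present value, since each leaf meets just one fractional pair. So $\|\partial(f+t\xi)\|_\infty\le M$ throughout.

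On this interval $\Phi(f+t\xi)$ is a polynomial of degree at most two in $t$. The coefficient of $t^2$ is $Q(\partial\xi)-\sum_e|\xi_e|d_e$, which is nonpositive by the triangle inequality. So we can move to an end of the interval without increasing $\Phi$, and this reduces the number of fractional coordinates. We eventually reach an integer $f$, for which $\Phi(f)=Q(\partial f)\ge0$. □

The second lemma replaces a Gaussian vector by a bounded one. Truncation and Hermite expansions are familiar tools in work on Grothendieck's inequality; see for instance [2].

**Lemma 2** *Let $g$ be a centered Gaussian vector whose covariance matrix $\Sigma$ has no eigenvalue above 1, and let $0<\varepsilon_i\le1/2$ for each coordinate $i$. There is a random vector $r$ such that, for all $i,j$,*

$$
|g_i+r_i|\le16\sqrt{\log(1/\varepsilon_i)},\qquad \mathbb E\,g_ir_j=0,\qquad \mathbb E|r_i|\le\varepsilon_i\Sigma_{ii},\qquad|\mathbb E\,r_ir_j|\le\varepsilon_i\varepsilon_j\Sigma_{ij}^2 .
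$$

**Proof.** If $\Sigma_{ii}=0$, put $r_i=0$. Otherwise write $g_i=\sigma\gamma$, with $\gamma$ standard normal and $0<\sigma\le1$. Put $t=8\sqrt{\log(1/\varepsilon_i)}/\sigma$. Let $\tilde\gamma$ equal $\gamma$ when $|\gamma|\le t$ and zero otherwise, and let $\kappa=1-\mathbb E\tilde\gamma^2$. Since $\mathbb E\,\gamma^4e^{\gamma^2/4}=12\sqrt2<17$,

$$
\kappa\le17\,t^{-2}e^{-t^2/4}\le\sigma^2\varepsilon_i^2/2 .
$$

Define $r_i=\sigma(\tilde\gamma/(1-\kappa)-\gamma)$. Then $|g_i+r_i|\le2\sigma t$, and

$$
\mathbb E\,r_i=\mathbb E\,\gamma r_i=0,\qquad \mathbb E\,r_i^2=\frac{\sigma^2\kappa}{1-\kappa}\le\varepsilon_i^2\Sigma_{ii}^2 .
$$

This proves the first and third assertions. It also shows that the Hermite expansion of $r_i$ has no terms of degree 0 or 1.

For jointly Gaussian standard variables with correlation $\varrho$, normalized Hermite polynomials of different degrees are orthogonal, and those of degree $k$ have inner product $\varrho^k$. Hence $\mathbb E\,g_ir_j=0$. Taking for $\varrho$ the correlation of $g_i$ and $g_j$, we also get

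$$
|\mathbb E\,r_ir_j|\le\varrho^2\varepsilon_i\varepsilon_j\Sigma_{ii}\Sigma_{jj}=\varepsilon_i\varepsilon_j\Sigma_{ij}^2.\qquad\square
$$

### 3.2 A hierarchy of disjoint sets

A *hierarchy* consists of families $\mathcal F_0,\dots,\mathcal F_h$ of subsets of $U$, together with a *parent* $A^+\in\mathcal F_{k+1}$ for each $A\in\mathcal F_k$, $k<h$. We require that $\mathcal F_0$ consist of all singletons and that $|\mathcal F_h|=1$. A set need not be contained in its parent, and the later families need not cover $U$. Put

$$
A_0(p)=\{p\},\qquad A_{k+1}(p)=A_k(p)^+,\qquad \ell_A=\operatorname{diam}(A\cup A^+).
$$

**Lemma 3** *Every finite semimetric space has a hierarchy with the following properties.*

1. *The members of $\mathcal F_k$ are disjoint and have $2^k$ points each.*
2. *No set is the parent of more than three sets.*
3. *If $A=A_k(p)$ and $B=A_k(q)$ are distinct, then $\operatorname{diam}(A\cup B)\le9^kd(p,q)$ and $\ell_A\le4\cdot9^kd(p,q)$.*

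**Proof.** Suppose that $\mathcal F_k$ has been constructed and has at least two members. Define a semimetric on it by $\rho(A,B)=\operatorname{diam}(A\cup B)$ for $A\ne B$. Let $r(A)$ be the distance from $A$ to a nearest other member.

(a) Scan the members in nondecreasing order of $r$. Declare $A$ a *center* if no earlier center is within distance $2r(A)$ of it. Then every $A$ has a center within distance $2r(A)$, and distinct centers satisfy $\rho(Z,Z')>2\max\{r(Z),r(Z')\}$.

(b) For each center $Z$ choose a nearest other member $B$, its *partner*. By (a), partners are not centers, and different centers have different partners. We claim that $\rho(B,Z)\le2r(B)$. Some center $Z'$ is within distance $2r(B)$ of $B$. If $Z'\ne Z$, then

$$
2r(Z)<\rho(Z,Z')\le r(Z)+2r(B),
$$

so $\rho(B,Z)=r(Z)<2r(B)$. This proves the claim. We can therefore partition $\mathcal F_k$ into groups, each containing one center and its partner, so that every $A$ is within distance $2r(A)$ of the center of its group.

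(c) List a group as $B_1,B_2,\dots$ in nondecreasing order of distance from its center, starting with the center and its partner. Put the unions $B_1\cup B_2,\ B_3\cup B_4,\dots$ into $\mathcal F_{k+1}$, leaving out an unpaired last member. The parent of $B_1$ is the first union. For $j\ge2$, the parent of $B_j$ is union number $\lfloor j/2\rfloor$. Properties 1 and 2 hold. Moreover, $1\le|\mathcal F_{k+1}|\le|\mathcal F_k|/2$, so the construction ends.

(d) For $j\ge2$, the two sets forming the parent of $B_j$ have indices at most $j$. These sets and $B_j$ are thus all within distance $2r(B_j)$ of the center, and so $\ell_{B_j}\le4r(B_j)$. Also $\ell_{B_1}=r(B_1)$. Hence any distinct $A,B\in\mathcal F_k$ satisfy

$$
\ell_A\le4\rho(A,B),\qquad \operatorname{diam}(A^+\cup B^+)\le\ell_A+\rho(A,B)+\ell_B\le9\rho(A,B).
$$

Property 3 follows by induction on $k$. □

### 3.3 Large multipliers

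**Theorem 3** *If $d$ has order $M\ge2$, there is a squared Euclidean distance $D$ with $|D_e-d_e|\le\theta_Md_e$ for all pairs $e$, where $\theta_M=O(\log M/M)$ depends only on $M$.*

**Proof.** (a) We use the standard duality argument for Euclidean embeddings [18]. Let $\beta_e$ be real numbers such that

$$
\sum_{e=pq}\beta_e(\phi_p-\phi_q)^2\ge0\qquad\text{for all }\phi\in\mathbb R^U, \tag{7}
$$

and put $W=\sum_e|\beta_e|d_e$. We shall prove that

$$
\sum_e\beta_ed_e\ge-\theta_MW. \tag{8}
$$

This suffices. The squared Euclidean distances form a closed convex cone. If this cone missed the box $|D_e-d_e|\le\theta_Md_e$, a separating hyperplane would satisfy (7) and violate (8). We may assume that $\beta\ne0$.

(b) Take the hierarchy of Lemma 3. Let $\mu_A$ be the uniform probability vector on $A$. For $A\in\mathcal F_k$, $k<h$, define

$$
s_A=2^{k/2},\qquad\varepsilon_A=18^{-k}/M,\qquad\psi_A=s_A(\mu_A-\mu_{A^+}).
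$$

Note that $\varepsilon_A\le1/2$, $\varepsilon_As_A\le1$, $\|\psi_A\|_1\le2s_A$ and $\|\psi_A\|_d\le s_A\ell_A$. The numbers $t_k=\sqrt{\log(18^kM)}$ satisfy

$$
\sum_{k\ge0}2^{-k/2}t_k=O(\sqrt{\log M}). \tag{9}
$$

For $e=pq$ and $A\in\mathcal F_k$ let

$$
\chi_e(A)=\frac{[A=A_k(p)]-[A=A_k(q)]}{s_A},\qquad w_A=\sum_e|\beta_e|\chi_e(A)^2,
$$

where brackets denote indicators. From now on we keep only the pairs with $\beta_e\ne0$ and the indices $A$ with $w_A>0$. This deletes no nonzero entry of a remaining vector $\chi_e$.

Let $\Psi$ be the matrix with columns $\psi_A$. Telescoping gives $\Psi\chi_e=\mathbf 1_p-\mathbf 1_q$. By properties 1 and 2, every vector $\xi$ satisfies

$$
\|\Psi\xi\|_\infty\le\frac52\sum_k2^{-k/2}\max_{A\in\mathcal F_k}|\xi_A|, \tag{10}
$$

where an empty maximum is zero. Each $\chi_e$ has at most two nonzero entries in each family. So property 3 gives

$$
\sum_{A\in\mathcal F_k}\varepsilon_Aw_As_A^2\ell_A\le\frac{8\cdot2^{-k}\,W}{M}. \tag{11}
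$$

(c) Define matrices $N$ and $G$ by

$$
N=\sum_e\beta_e\chi_e\chi_e^T+\operatorname{diag}(\varepsilon_Aw_A),\qquad G_{AB}=Q(\psi_A,\psi_B).
$$

For any $\xi$ we have $\xi^T\chi_e=\phi_p-\phi_q$ with $\phi_p=\sum_k2^{-k/2}\xi_{A_k(p)}$, deleted coordinates being zero. So the first term of $N$ is positive semidefinite by (7). Hence $N$ is positive definite, and

$$
N_{AA}\le2w_A,\qquad(N^{-1})_{AA}\le\frac1{\varepsilon_Aw_A}. \tag{12}
$$

By (6) we have $|G_{AB}|\le s_As_B\ell_A$. Together with (11), this gives the following bound on the trace inner product:

$$
\langle N,G\rangle\le\sum_e\beta_ed_e+\frac{16W}M. \tag{13}
$$

The column of $\Psi N$ indexed by $A$ is $\sum_{e=pq}\beta_e\chi_e(A)(\mathbf 1_p-\mathbf 1_q)+\varepsilon_Aw_A\psi_A$. Using (11) again,

$$
\sum_{A\in\mathcal F_k}\|\Psi N\mathbf 1_A\|_d\le2^{-k/2}\Big(2W+\frac{8W}M\Big)\le6\cdot2^{-k/2}W. \tag{14}
$$

(d) For $j\in\mathbb Z$, let $\Pi_j$ be the orthogonal projection onto the eigenspaces of $N$ with eigenvalues in $(4^{j-1},4^j]$. Put $\nu_A(j)=(\Pi_j)_{AA}$, so that $\sum_j\nu_A(j)=1$. From $4^{j-1}\Pi_j\preceq N$, $4^{-j}\Pi_j\preceq N^{-1}$ and (12) we get

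$$
\sqrt{\nu_A(j)}\le\min\Big\{2^{-j}\sqrt{8w_A},\ \frac{2^j}{\sqrt{\varepsilon_Aw_A}}\Big\}.
$$

The terms with $2^j\ge\sqrt{8w_A}$ sum to at most 2, and so do those with $2^j\le\sqrt{\varepsilon_Aw_A}$. At most $1+\frac12\log_2(8/\varepsilon_A)$ indices lie in between. Applying the Cauchy–Schwarz inequality to these, we obtain

$$
\sum_j\sqrt{\nu_A(j)}=O(t_k)\qquad\text{for }A\in\mathcal F_k. \tag{15}
$$

(e) Fix $j$. Let $g$ be a centered Gaussian vector with covariance matrix $\Sigma=4^{-j}N\Pi_j$. Take $r$ from Lemma 2, with the numbers $\varepsilon_A$, and put $z=\Psi(g+r)$. By (9) and (10), we always have $\|z\|_\infty\le H$, where $H=O(\sqrt{\log M})$ depends only on $M$.

Let $R_j=\sum_A\varepsilon_As_A\ell_A\Sigma_{AA}$. Lemma 2 gives $\mathbb E\|\Psi r\|_d\le R_j$. Since $\varepsilon_Bs_B\le1$ and $\sum_B\Sigma_{AB}^2\le\Sigma_{AA}$, it also gives

$$
\mathbb E\,Q(z)-\langle\Sigma,G\rangle=\sum_{A,B}G_{AB}\,\mathbb E\,r_Ar_B\le\sum_{A,B}s_As_B\ell_A\,\varepsilon_A\varepsilon_B\Sigma_{AB}^2\le R_j .
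$$

Next write $\Psi g=(\Psi N)(N^{-1}g)$. The covariance matrix of $N^{-1}g$ is $4^{-j}N^{-1}\Pi_j\preceq4^{1-2j}\Pi_j$. Therefore

$$
\mathbb E\|\Psi g\|_d\le2\cdot4^{-j}\sum_A\|\Psi N\mathbf 1_A\|_d\sqrt{\nu_A(j)} .
$$

By Lemma 1, $\mathbb E\,Q(z)\ge-(H/M)\,\mathbb E\|z\|_d$. Combining these estimates and multiplying by $4^j$, we get

$$
\langle N\Pi_j,G\rangle\ge-\frac{2H}M\sum_A\|\Psi N\mathbf 1_A\|_d\sqrt{\nu_A(j)}-\Big(1+\frac HM\Big)4^jR_j. \tag{16}
$$

(f) Now sum (16) over $j$. By (14), (15) and (9), the first terms on the right contribute at most $O(W\log M/M)$ in absolute value. By (12) and (11),

$$
\sum_j4^jR_j=\sum_A\varepsilon_As_A\ell_AN_{AA}\le\frac{32W}M .
$$

Hence $\langle N,G\rangle\ge-O(W\log M/M)$, and (8) follows from (13). □

### 3.4 Multipliers 0 and ±1

Theorem 3 is informative only for large $M$. We reduce the remaining case to it by letting a set of points act as one point with a large multiplier. The classes in the next theorem will be pairs of complementary literals. With singleton classes, the theorem applies to every semimetric of order 1.

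**Theorem 4** *Let $U$ be partitioned into classes of size at most two. Suppose that $Q(z)\ge0$ for every $z\in\mathbb R^U_0\cap\{0,\pm1\}^U$ whose support meets each class at most once. Then there is a squared Euclidean distance $D$ with $d\le D\le C_0d$, where $C_0$ is an absolute constant.*

**Proof.** Fix $k\ge2$ such that $M_0=2^{k-1}$ has $\theta_{M_0}\le1/3$, and take the hierarchy of Lemma 3.

(a) Map each point $p$ to the vector with entry $\sqrt{\ell_A}$ at $A=A_i(p)$, for $i<\min\{k,h\}$, and with zeros elsewhere. Let $D_1$ be the resulting squared Euclidean distance. Property 3 gives

$$
D_1\le\sum_{i<k}8\cdot9^i\,d\le9^kd.
$$

Every point of $A_i(p)$ is within distance $\sum_{j<i}\ell_{A_j(p)}$ of $p$. If $A_i(p)=A_i(q)$ for some $i\le \min\{k,h\}$, then the least such $i$ shows that $d(p,q)\le D_1(p,q)$. This proves the theorem when $h\le k$, so assume that $h>k$.

(b) Any $t$ members of $\mathcal F_k$ contain $2tM_0$ points, and so meet at least $tM_0$ classes. By Hall's theorem we can choose subsets $A^*\subset A$ of size $M_0$, for all $A\in\mathcal F_k$, whose union meets each class at most once. For $A\ne B$, let $d^*(A,B)$ be the average of $d$ over $A^*\times B^*$, and put $d^*(A,A)=0$. This is a semimetric on $\mathcal F_k$.

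We claim that $d^*$ has order $M_0$. Let the integers $a_A$ have sum zero and absolute values at most $M_0$. Independently for each $A$, choose a uniformly random subset of $A^*$ of size $|a_A|$ and give its points the sign of $a_A$. The resulting vector $z$ satisfies $Q(z)\ge0$. Pairs inside one set $A^*$ contribute nonpositive terms to $Q(z)$. So

$$
0\le\mathbb E\,Q(z)\le-\frac12\sum_{A,B}a_Aa_B\,d^*(A,B),
$$

which proves the claim.

(c) By Theorem 3 and rescaling, there is a squared Euclidean distance $D^*$ with $d^*\le D^*\le2d^*$. Put $D_2(p,q)=D^*(A_k(p),A_k(q))$. Property 3 gives $D_2\le2\cdot9^kd$.

If $A=A_k(p)$ and $B=A_k(q)$ are distinct, then averaging the triangle inequality over $A^*\times B^*$ gives $d(p,q)\le D_1(p,q)+d^*(A,B)$. Together with (a), this shows that $d\le D_1+D_2\le3\cdot9^kd$. □

### 3.5 Proof of Theorem 1

Let $U$ be the set of literals.

(a) Since $L(p^2)=L(p)$ for every literal, we have

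$$
d(p,\bar p)=1,\qquad d(\bar p,\bar q)=d(p,q),\qquad d(p,q)+d(p,\bar q)=1.
$$

By (4), all distances therefore lie in $[0,1]$. For $\lambda=r-p-q$ we have

$$
L(\lambda(\lambda+1))=d(p,r)+d(r,q)-d(p,q).
$$

If $p,q,r$ are distinct and no two are complementary, this is nonnegative by an inequality of order 1. The other triangle inequalities follow from the identities above. So $d$ is a semimetric.

(b) For $z\in\mathbb R_0^U$ we have $Q(z)=L\big((\sum_pz_p\,p)^2\big)$. By (4), Theorem 4 applies with the classes $\{p,\bar p\}$. Moreover, $d$ has order $\lfloor M/2\rfloor$. Using Theorem 3 for large $M$ and Theorem 4 otherwise, we obtain a map $f$ into a Euclidean space with

$$
d(p,q)\le\|f(p)-f(q)\|^2\le\Gamma d(p,q),\qquad\Gamma=1+O(\log(2M)/M).
$$

(c) It remains to represent complementary literals by opposite unit vectors. Put $g_p=(f(p)-f(\bar p))/2$ and $h_p=(f(p)+f(\bar p))/2$. By the parallelogram law,

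$$
D(p,q):=\|g_p-g_q\|^2+\|h_p-h_q\|^2
$$

lies between $d(p,q)$ and $\Gamma d(p,q)$. In particular $4\|g_p\|^2=D(p,\bar p)\ge1$. For a given pair $p,q$ define

$$
a=4\|g_p\|\|g_q\|,\qquad t=\frac12-\frac{\langle g_p,g_q\rangle}{2\|g_p\|\|g_q\|},\qquad\eta=(\|g_p\|-\|g_q\|)^2+\|h_p-h_q\|^2 .
$$

Then $D(p,q)=at+\eta$ and $D(p,\bar q)=a(1-t)+\eta$. It follows that $a\ge1$ and $a+2\eta\le\Gamma$.

Let $Y_{pq}=(1-2t)/(1+2\eta)$. The numerators form a Gram matrix. Since $\eta$ is a squared Euclidean distance, the numbers

$$
\frac1{1+2\eta}=\int_0^\infty e^{-s}e^{-2s\eta}\,ds
$$

form a mixture of Gaussian kernels, and hence a positive semidefinite matrix. By the Schur product theorem, $Y$ is the Gram matrix of unit vectors $\xi_p$. As $Y_{p\bar p}=-1$, we have $\xi_{\bar p}=-\xi_p$.

(d) Put $\zeta_v=(\xi_0-\xi_{X_v})/2$, $x'_v=\|\zeta_v\|^2$ and $y'_{uv}=\langle\zeta_u,\zeta_v\rangle$. Since $\|\xi_0\|=1$ and $\langle\xi_0,\zeta_v\rangle=x'_v$, this point satisfies the semidefinite constraint. Its distances are

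$$
d'(p,q)=\frac{1-Y_{pq}}2=\frac{t+\eta}{1+2\eta}.
$$

Thus $d'\le D\le\Gamma d$ and $d'\ge D/(a(1+2\eta))\ge d/\Gamma^2$. Since $\Gamma^2=1+O(\log(2M)/M)$, the theorem follows. □

## 4 Consequences for the LP bounds

### 4.1 Large cliques and maximum cuts

We first compare the linear and semidefinite bounds for the WCP with arbitrary weights. The comparison is most useful when $b$ is proportional to $n$, as in the test problems of [19], where $b=\lfloor n/2\rfloor$.

**Corollary 1** *Let $2\le b\le n$. Let $z_M$ be the maximum of the WCP objective over $R_n^M(b)$, and let $z_{\rm SDP}$ be its maximum subject to (1) and the semidefinite constraint. Then*

$$
z_M\le z_{\rm SDP}+O\Big(\frac{n^2}{b^2}\cdot\frac{\log(2M)}M\Big)\Big(\sum_v|\omega_v|+\sum_e|c_e|\Big).
$$

**Proof.** Let $(x,y)\in R_n^M(b)$ and $\varepsilon=\Gamma_M-1$. The point $(x',y')$ of Theorem 1 differs from $(x,y)$ by at most $\varepsilon$ in each node variable and $3\varepsilon/2$ in each edge variable. Divide the constraints in the second line of (1) by $n-1$. Then $(x',y')$ violates no constraint of (1) by more than $4\varepsilon$.

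Let $\pi=(b-1)/(2(n-1))$, so that $b/(4n)\le\pi\le1/2$. The point with all $x_v^0=\pi$ and $y^0_e=\pi^2$ satisfies the semidefinite constraint, and it has slack at least $\pi^2$ in each of these constraints. With $t=\min\{1,4\varepsilon/\pi^2\}$, the point $(1-t)(x',y')+t(x^0,y^0)$ is therefore feasible for the semidefinite relaxation. It differs from $(x,y)$ by at most $3\varepsilon/2+t$ in each coordinate. □

Max-cut is the case of the WCP with $b=n$ and objective $\sum_ew_ed_e$.

**Corollary 2** *Let the weights $w_e$ be nonnegative with sum 1, and let $z$ be the maximum of $\sum_ew_ed_e$ over $R_n^M(n)$. Then there is a cut of weight at least*

$$
\max\Big\{0.878\,z/\Gamma_M,\ \ 1-\sqrt{\Gamma_M(1-z)}\Big\}.
$$

*In particular, the α-inequalities have integrality ratio at most $2-2/(9\Gamma_1)$ for every $n$.*

**Proof.** Apply the hyperplane rounding of Goemans and Williamson [12] to the point given by Theorem 1. It cuts the edge $e$ with probability $1-\frac2\pi\arcsin\sqrt{1-d'_e}$. This is at least $0.878\,d'_e$, and also at least $1-\sqrt{1-d'_e}$. By (5) we have $d'_e\ge d_e/\Gamma_M$ and $1-d'_e\le\Gamma_M(1-d_e)$. The first assertion follows by summing and using the concavity of the square root.

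Now let $M=1$. If $z\ge1-1/(9\Gamma_1)$, there is a cut of weight at least $2/3$. Otherwise we use a cut of weight at least $1/2$. □

### 4.2 Column generation for graph partitioning

Given edge weights $c_e\ge0$, we wish to partition $V_n$ into clusters of at most $b$ nodes so that the weight of the edges between clusters is minimal. The column generation approach of Johnson et al. [14] yields the lower bound

$$
\min\Big\{\sum_ec_e(1-y_e)\;\Big|\;(\mathbf 1,y)\in\operatorname{cone}P_n(b)\Big\},
$$

where $\mathbf 1$ is the all-ones vector. Suppose that the column generation problems are solved only over (1) and the α-inequalities, without branching, and that fractional columns are accepted. Then $P_n(b)$ is replaced by $R^1_n(b)$, and we get a weaker lower bound $z_\alpha$.

To analyze this bound we use a theorem of Chang, Naor and Ren [8], which builds on Arora, Rao and Vazirani [4].

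**Proposition 1** ([8], section 1.1) *Let $0<s<1$, and let $\rho$ be a metric on $n\ge2$ points. Suppose that there is an injection $f$ into a Hilbert space such that $\rho(u,v)\le s\rho(u,w)$ implies $\|f(u)-f(v)\|\le\frac12\|f(u)-f(w)\|$. Then there is a map $\varphi$ into a Euclidean space with*

$$
\rho(u,v)\le\|\varphi(u)-\varphi(v)\|\le\Delta\,\rho(u,v),\qquad \Delta=O_s(\sqrt{\log n}).\qquad\square
$$

The factor in the next theorem has the same order as the one that Krauthgamer, Naor and Schwartz [16] obtain from a semidefinite relaxation.

**Theorem 5** *Let $2\le b\le n$, $0<\varepsilon\le1$ and $c\ge0$. There is a partition of $V_n$ into clusters of at most $(1+\varepsilon)b$ nodes in which the edges between clusters have total weight at most*

$$
O_\varepsilon\big(\sqrt{\log n\,\log(2n/b)}\big)\,z_\alpha .
$$

**Proof.** Let $y$ attain $z_\alpha$. Put $y_{vv}=1$ and $\rho(u,v)=1-y_{uv}$. A positive multiple of $(\mathbf 1,y)$ lies in $R_n^1(b)$, and its distances $d_{uv}$ are proportional to $\rho(u,v)$. So $\rho$ is a semimetric of order 1. By Theorem 4, we may apply Proposition 1 with $s=1/(4C_0)$, after identifying nodes at distance zero. This gives $\varphi$ with $\Delta=O(\sqrt{\log n})$.

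(a) Put $\eta=\varepsilon/5$ and $t=\eta^{-1}\sqrt{8\log(4n/(\varepsilon b))}$. Associate with $v$ the Gaussian distribution with mean $t\varphi(v)$ and identity covariance. The total variation distance between the distributions of $u$ and $v$ is

$$
\tau_{uv}=\Pr\big(|\gamma|\le t\|\varphi(u)-\varphi(v)\|/2\big),
$$

where $\gamma$ is standard normal.

Any finite family of distributions has a coupling in which each pair of variables differs with probability at most twice their total variation distance; see Kleinberg and Tardos [15] and Angel and Spinka [3]. Let $(Z_v)$ be such a coupling. As in every coupling, $\Pr(Z_u=Z_v)\le1-\tau_{uv}$. Hence

$$
\Pr(Z_u\ne Z_v)\le t\Delta\,\rho(u,v),\qquad\Pr(Z_u=Z_v)\le e^{-t^2\rho(u,v)^2/8}.
$$

(b) Divide the nodes into classes according to the value of $Z_v$. By (1) we have $y\ge0$ and $\sum_uy_{uv}\le b$. So at most $b/(1-\eta)\le(1+\varepsilon/4)b$ nodes $u$ satisfy $\rho(u,v)\le\eta$. The expected number of further nodes in the class of $v$ is at most $ne^{-t^2\eta^2/8}=\varepsilon b/4$.

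Call a class *small* if it has at most $(1+\varepsilon)b$ nodes. By Markov's inequality, the class of $v$ is small with probability at least $\varepsilon/4$.

(c) Repeat this experiment independently until all nodes are assigned. In each round, the unassigned nodes of each small class become a cluster. A node $u$ is assigned after at most $4/\varepsilon$ rounds in expectation. An edge $uv$ joins different clusters only if $Z_u\ne Z_v$ in some round at whose start $u$ is unassigned. This has probability at most $(4/\varepsilon)\,t\Delta\,\rho(u,v)$. Multiplying by $c_{uv}$ and summing proves the theorem. □

The α-inequalities on more than three nodes are essential here, as the expander example of Leighton and Rao [17] shows. Take a cubic expander with unit weights, $b=\lfloor n/4\rfloor$, and

$$
1-y_{uv}=\min\{1,\ 2\operatorname{dist}(u,v)/\log_2n\}.
$$

For large $n$, a small multiple of $(\mathbf 1,y)$ satisfies (1) and the α-inequalities on at most three nodes. The value $\sum_ec_e(1-y_e)$ is $O(n/\log n)$, whereas every partition into clusters of at most $2b$ nodes cuts $\Omega(n)$ edges. For this value of $b$ and $\varepsilon=1$, imposing all α-inequalities therefore reduces the worst-case loss from $\Omega(\log n)$ to $O(\sqrt{\log n})$.
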